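# Family Edges are Enough: A Short Proof of a Corrected Ancestral Edge Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Bartels and Bilmes on non-minimal triangulations asserts that, in a Bayesian network with deterministic variables, an optimal state space triangulation can be found by adding ancestral edges and then eliminating vertices. We show that this is false as stated, with a counterexample on eleven binary variables. One kind of edge is missing: an edge from a deterministic variable to a common neighbor of its parents. Once such edges are allowed, the theorem holds for all networks with cardinalities at least 2, and its proof takes two short paragraphs. We also determine what ancestral edges achieve alone. They reach the exact optimum if elimination is followed by a closure step that involves no choices. Without that step, and provided every deterministic variable has a parent, they come within a factor of 2, and this constant is best possible.

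## 1 INTRODUCTION

The cost of junction tree inference is commonly measured by the total state space of the maximal cliques of a triangulation. A deterministic variable costs nothing in a clique that contains its parents, so enlarging a clique can make it cheaper. Bartels and Bilmes [2] showed that vertex elimination may therefore miss the optimum by an unbounded factor. Their remedy is pre-elimination, in which extra edges are inserted before vertices are eliminated. Their main theorem [2, Theorem 37], repeated as [3, Theorem 10], makes the following claim.

> **(A)** If every cardinality is at least 2, then some run of pre-elimination whose extra edges are all ancestral produces a triangulation of minimum state space.

The abstract of the journal version [4] announces the same result. I have not seen the full text of that version, and the comparisons below are with [2] and the statements in [3]. I know of no other proof and no earlier correction.

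Statement (A) cannot be proved as printed, because it is false. This paper proves a corrected version that keeps its hypotheses and its exact optimality, and changes only the class of extra edges. A second correction keeps the class of extra edges and adds a final step.

The argument in [2] moves between two triangulations one edge at a time, and keeps every intermediate graph triangulated. For this it needs a theorem on chains of triangulated graphs, three lemmas on the maximal cliques around a removable edge, a lemma on edges that lower the state space, and the theorem of Ohtsuki, Cheung and Fujisawa [7] on minimal triangulations. The simplification here is to let the intermediate graphs be arbitrary. The state space makes sense for any graph, and one inequality about deleting an edge then replaces all of these results.

Several ingredients have earlier sources. Splitting a clique at a deleted edge, and the estimate $|u|+|v|\le |u||v|$, appear in [2, Lemmas 16 and 17]. Eliminating along a perfect order of the target graph is how [2] proves the theorem of [7]. Ottosen and Vomlel [8] use the state space of graphs that are not yet triangulated as a lower bound, for networks without determinism. Our counterexample makes deterministic variables imitate the variables of cardinality 1 discussed in [2, Section 3.2]. Closure under functional dependencies is a standard device in database theory (see, e.g., [1]).

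Section 2 fixes notation and states the standard facts used. Section 3 gives the counterexample. Section 4 contains the corrected theorem and its entire proof. Section 5, on which that proof does not depend, treats ancestral edges alone, and Section 6 concludes.

## 2 BACKGROUND

We are given a Bayesian network on a finite vertex set $V$. Each vertex $v$ has a parent set $\mathrm{pa}(v)$ and a **cardinality** $|v|\ge 2$, and is either **random** or **deterministic**. A **family** will always mean a set $\{n\}\cup\mathrm{pa}(n)$ with $n$ deterministic. We write $G$ for the moral graph, in which every family is a clique. The positive results below hold equally for any supergraph of the moral graph.

A graph is **triangulated** if it has no induced cycle of length at least four. A **triangulation** of $G$ is a triangulated graph $T\supseteq G$ on $V$, and its edges outside $G$ are its **fill-in edges**.

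**Definition 1.** *A vertex $v\in X\subseteq V$ is **free** in $X$ unless it is deterministic and $\mathrm{pa}(v)\subseteq X$. Let $U(X)$ be the set of free vertices of $X$, and let $\pi(X)=\prod_{v\in X}|v|$. The **state space** of a set $X$, and of a graph $H$, are*
$$S(X)=\pi(U(X)),\qquad S(H)=\sum_{C\text{ a maximal clique of }H}S(C).$$
*A triangulation of $G$ is **optimal** if no other has smaller state space.*

This is the measure of [2, Definition 12] and [3, Definition 1], except that $H$ need not be triangulated. A graph without vertices has the single maximal clique $\emptyset$, and $\pi(\emptyset)=1$.

To **eliminate** a vertex is to make its current neighbors pairwise adjacent and then delete it. The **elimination graph** $\mathcal E_\alpha(H)$ consists of $H$ and all edges created when the vertices are eliminated in the order $\alpha$. The order is **perfect** for $H$ if $\mathcal E_\alpha(H)=H$, that is, if the later neighbors of each vertex form a clique. **Pre-elimination** allows extra edges to be inserted during this process. Our constructions insert the whole set $A$ of extra edges at the start, so their result is $\mathcal E_\alpha(G+A)$.

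**Definition 2.** *A fill-in edge is **ancestral** in $T$ if it joins a parent of some deterministic vertex $n$ to a neighbor of $n$ in $T$. [2, Definition 35]*

As in the proof of (A) in [2], an extra edge counts as ancestral if it is ancestral in the resulting triangulation.

**Theorem 3.** *Every graph $\mathcal E_\alpha(H)$ is triangulated and has $\alpha$ as a perfect order. Every triangulated graph has a perfect order. [9]*

**Lemma 4.** *If $H\subseteq H'$ are graphs on $V$, then $\mathcal E_\alpha(H)\subseteq\mathcal E_\alpha(H')$.*

*Proof.* Eliminating the same vertex from both graphs preserves containment, since its neighbors in the smaller graph are also its neighbors in the larger one. □

The last fact is needed only in Section 5. A **junction tree** is a tree whose nodes carry subsets of $V$, called **bags**, such that the bags containing any given vertex form a nonempty subtree.

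**Theorem 5.** *Every triangulated graph has a junction tree whose bags are its maximal cliques. Conversely, completing the bags of any junction tree gives a triangulated graph, each clique of which lies in a bag. [5], [6, Chapter 4]*

## 3 ANCESTRAL EDGES ARE NOT ENOUGH

The proof of (A) relies on [2, Lemma 36], which says that an edge whose addition lowers the state space is ancestral. That lemma overlooks the case in which an endpoint of the edge is not free. Take a random vertex $p$ with two deterministic children $x$ and $y$, all binary. The path $x-p-y$ has state space 4 and the triangle has state space 2, yet $xy$ is not ancestral. The same effect defeats the theorem itself.

**Theorem 6.** *Statement (A) fails for a network of eleven binary variables.*

*Proof.* Take a random root $p$ and, for $i=1,2$, the following vertices:

- deterministic $x_i$ and $y_i$, each with the single parent $p$;
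- random $a_i$ with parents $p,x_i$, and random $b_i$ with parents $p,y_i$;
- random $c_i$ with parents $p,a_i,b_i$.

Figure 1 shows the moral graph.

```
            c1                          c2
           /  \                        /  \
   x1 --- a1---b1 --- y1       x2 --- a2---b2 --- y2
```
Figure 1: The graph $G-p$. The vertex $p$ is adjacent to all ten vertices shown.

Every ancestral edge must have $p$ as an endpoint, and $p$ is already adjacent to everything. So no extra edge is available at any time, and it suffices to show that no elimination graph of $G$ is optimal.

Put $K_i=\{p,a_i,b_i,c_i\}$. Completing the two sets $K_i\cup\{x_i,y_i\}$ gives a triangulation with state space $16+16=32$. Now let $T$ be optimal, and choose maximal cliques $C_i\supseteq K_i$ of $T$. They are distinct, since a clique containing $K_1\cup K_2$ has state space at least 128. Each has state space at least 16. Hence they are the only maximal cliques, and the random vertices of $C_i$ are exactly those of $K_i$. The edges $x_ia_i$ and $y_ib_i$ must then lie in $C_i$. Thus every maximal clique of $T$ has between 6 and 8 vertices.

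In an elimination graph of $G$, the first vertex eliminated forms a maximal clique with its neighbors in $G$. That clique has 11 vertices if the vertex is $p$, and at most 5 otherwise. So $T$ is not an elimination graph of $G$. □

## 4 FAMILY EDGES ARE ENOUGH

The repair is to treat a deterministic vertex in the same way as its parents.

**Definition 7.** *An edge $uv$ of a graph $T$ is a **family edge** of $T$ if some clique of $T$ contains $u$, $v$, and an entire family to which $u$ or $v$ belongs.*

Suppose $uv$ is a fill-in family edge, with $u$ in the family of $n$. If $u$ is a parent of $n$, the edge is ancestral. If $u=n$, the edge joins $n$ to a common neighbor of all its parents. This second kind is the only addition to the edges allowed in (A).

**Lemma 8.** *Let $H\subseteq T$ be graphs on the same vertices, not necessarily triangulated. If $H$ contains every family edge of $T$, then $S(H)\le S(T)$.*

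*Proof.* Pass from $T$ to $H$ by deleting one edge $uv$ at a time. Each maximal clique after a deletion is either an old maximal clique, or is $C-u$ or $C-v$ for an old maximal clique $C\supseteq\{u,v\}$ that the deletion destroys. Such a $C$ is a clique of $T$, and $uv$ is not a family edge of $T$, so no family inside $C$ contains $u$ or $v$. Thus $u$ and $v$ are free in $C$, and removing either one frees no other vertex. Therefore
$$S(C-u)+S(C-v)=\Big(\frac1{|u|}+\frac1{|v|}\Big)S(C)\le S(C),$$
and no deletion increases the state space. □

**Theorem 9 (Main theorem, corrected).** *If every cardinality is at least 2, then some run of pre-elimination whose extra edges are all family edges produces an optimal triangulation. That is, there are an optimal triangulation $T$, a set $A$ of family edges of $T$, and an order $\alpha$ with $T=\mathcal E_\alpha(G+A)$.*

*Proof.* Let $T$ be an optimal triangulation with as few edges as possible, let $A$ be its set of fill-in family edges, and let $\alpha$ be perfect for $T$. Then $H=\mathcal E_\alpha(G+A)$ is a triangulation of $G$, and $H\subseteq\mathcal E_\alpha(T)=T$ by Lemma 4. Lemma 8 gives $S(H)\le S(T)$. So $H$ is optimal too, and the choice of $T$ forces $H=T$. □

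The last two sentences apply to any triangulated $H$ between $G+A$ and $T$. So $T$ is a minimal triangulation of $G+A$, which is the structural conclusion sought in [2]. When there are no deterministic vertices, $A$ is empty and we recover [2, Theorem 18].

## 5 ELIMINATION WITH ANCESTRAL EDGES ONLY

We now return to the edges allowed in (A). Call $H$ an **ancestral elimination graph** if $H=\mathcal E_\alpha(G+A)$ for some order $\alpha$ and some set $A$ of fill-in edges that are ancestral in $H$. Both upper bounds in this section come from the following lemma.

**Lemma 10.** *Let $T$ be a triangulation of $G$ with perfect order $\alpha$. There is an ancestral elimination graph $H=\mathcal E_\alpha(G+A)\subseteq T$ such that $U(K)\subseteq U(C)$ whenever $K$ is a maximal clique of $H$ and $C\supseteq K$ is a clique of $T$.*

*Proof.* Let $A$ be a largest set of fill-in edges of $T$ that are all ancestral in $H=\mathcal E_\alpha(G+A)$. Such a set exists because the empty set qualifies. By Lemma 4, $H\subseteq T$.

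Let $n\in K$ be deterministic with $\mathrm{pa}(n)\subseteq C$, and let $p$ be a parent of $n$. For each $v\in K\setminus\{n,p\}$, the edge $pv$ lies in $T$ and the edge $nv$ lies in $H$. If $pv$ were missing from $H$, we could add it to $A$: by Lemma 4 the graph $H$ would only grow, so all the extra edges would be ancestral. Hence $p$ is adjacent in $H$ to every vertex of $K-p$, and $p\in K$ by maximality. So a vertex of $K$ that is not free in $C$ is not free in $K$. □

### 5.1 CLOSURE RESTORES THE OPTIMUM

**Definition 11.** *A set is **closed** if it contains each deterministic vertex whose parents it contains. The **closure** $\overline X$ is the smallest closed superset of $X$. For a triangulation $H$, the graph $\overline H$ is obtained by completing $\overline K$ for every maximal clique $K$ of $H$.*

Closing a set creates no new free vertex, so $S(\overline X)\le S(X)\le\pi(X)$. Also $X\subseteq\overline{U(X)}$, as one sees by going through $X$ with parents before children.

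**Lemma 12.** *If $H$ is a triangulation of $G$, then so is $\overline H$. Each maximal clique of $\overline H$ is the closure of a maximal clique of $H$, and hence $S(\overline H)\le S(H)$.*

*Proof.* Start with a junction tree of the maximal cliques of $H$. Take the deterministic vertices $n$ with parents before children, and add each to every bag containing $\mathrm{pa}(n)$. Those bags form a subtree, being an intersection of subtrees. This subtree meets the subtree of $n$, because some bag contains the family of $n$. So each step leaves a junction tree. At the end every bag has been replaced by its closure, and Theorem 5 applies. □

The proof also computes $\overline H$ in polynomial time. The next theorem therefore reaches the exact optimum while searching only over the graphs allowed in (A).

**Theorem 13.** *There is an ancestral elimination graph $H$ such that $\overline H$ is optimal.*

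*Proof.* Apply Lemma 10 to an optimal $T$. Consider a maximal clique $\overline K$ of $\overline H$, where $K$ is a maximal clique of $H$. Choose a maximal clique $C\supseteq K$ of $T$, and extend $U(K)$ to a maximal clique $L$ of the induced graph $H[U(C)]$. Then $\overline K\subseteq\overline L$, and $\overline L$ is a clique of $\overline H$, so $\overline K=\overline L$. Summing over all such pairs $C,L$ gives
$$S(\overline H)\le\sum_C\sum_L\pi(L)\le\sum_C\pi(U(C))=S(T).$$
The second inequality is Lemma 8, applied to $H[U(C)]$ and the complete graph on $U(C)$ with all vertices regarded as random. □

### 5.2 WITHOUT CLOSURE THE LOSS IS A FACTOR OF TWO

Finally, we measure how far the unmodified statement (A) is from the truth.

**Theorem 14.** *If every deterministic vertex has a parent, then some ancestral elimination graph has state space less than twice the optimum.*

*Proof.* By Lemma 12 there is an optimal $T$ whose maximal cliques are closed. Root a junction tree of these cliques, and let $t(v)$ be the bag nearest the root that contains $v$. Let $\alpha$ list the vertices by decreasing depth of $t(v)$, with ties broken so that parents precede children.

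Suppose $w$ is a later neighbor of $v$. Then $t(v)$ lies on the path from $t(w)$ down to a bag containing both vertices, so $w\in t(v)$. Thus $\alpha$ is perfect for $T$.

Moreover, every deterministic vertex $n$ comes after one of its parents. Otherwise each parent $p$ would lie in $t(n)$, with $t(p)$ strictly above $t(n)$. The bag just above $t(n)$ would then contain all the parents but not $n$, although it is closed.

Take $H$ from Lemma 10, and assign each maximal clique $K$ of $H$ to a maximal clique $C\supseteq K$ of $T$. The first vertex $v$ of $K$ determines $K$, which consists of $v$ and its later neighbors in $H$. By the previous paragraph $v$ is free in $K$, so $v\in U(C)$. If $v$ is the $i$th vertex of $U(C)$, then $U(K)\subseteq U(C)$ omits the first $i-1$ of them, and so $S(K)\le 2^{1-i}S(C)$. The cliques assigned to $C$ have distinct values of $i$, so together they contribute less than $2S(C)$. □

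**Theorem 15.** *The constant 2 in Theorem 14 cannot be lowered.*

*Proof.* Fix $r\ge2$ and let $k$ be large. All variables are binary, and a random root $p$ is a parent of every other vertex. The other vertices form $r$ disjoint blocks, each consisting of:

- a set $X$ of $k$ random vertices;
- for each $I\subseteq X$ of size less than $r$, a deterministic vertex $y_I$ whose only parent is $p$;
- a new random common child for each pair of vertices in $X$, and for each pair $x,y_I$ with $x\in X\setminus I$.

In each block, complete the set formed by $p$, $X$ and all the $y_I$. This gives a triangulation with state space $r2^{k+1}+O(k^r)$.

As in Theorem 6, there are no ancestral fill-in edges, so consider any elimination graph $H$ of $G$. We may assume that every clique of $H$ has fewer than $2(k-r)$ random vertices, since otherwise $S(H)\ge4^{k-r}$, which exceeds twice the optimum for large $k$. Eliminating $p$ completes all remaining vertices. So in at least $r-1$ blocks, at least $r$ vertices of $X$ are eliminated before $p$.

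In such a block, let $x_1,\dots,x_r$ be the first $r$ vertices of $X$ to be eliminated. For $1\le i\le r$ put
$$I_i=\{x_1,\dots,x_{i-1}\},\qquad R_i=\{p\}\cup(X\setminus I_i),\qquad Q_i=R_i\cup\{y_{I_i}\}.$$
The set $Q_i$ is a clique of $G$ with $k-i+2$ random vertices. The set $R_i$ separates $y_{I_i}$ from $I_i$ in $G$, and all of $I_i$ is eliminated before any vertex of $R_i$. Eliminating a vertex outside a separator creates no edge across it, so $y_{I_i}$ is not adjacent in $H$ to any $x_j$ with $j<i$. Since $x_j\in Q_j$, no clique of $H$ contains two of $Q_1,\dots,Q_r$. By our assumption, no clique contains such sets from two different blocks either. Hence
$$S(H)\ge(r-1)\sum_{i=1}^r2^{k-i+2}=(r-1)\,2^{k+1}\,(2-2^{1-r}).$$
The ratio of this bound to $r2^{k+1}+O(k^r)$ tends to $(1-1/r)(2-2^{1-r})$ as $k\to\infty$, and that limit tends to 2 as $r\to\infty$. □

## 6 CONCLUSION

The ancestral edge theorem of [2] is false as stated, but its purpose survives. Allowing family edges restores exact optimality under the original hypotheses, and the proof needs only perfect orders and one inequality for deleting an edge. A search that uses ancestral edges alone also reaches the optimum, provided it closes the cliques before scoring a triangulation. If it omits that step, and every deterministic variable has a parent, the worst-case loss is a factor approaching 2.
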